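# Comparing Local Markov Chains by Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The comparison method transfers a mixing time bound from one Markov chain to another, but for a system of $n$ spins it loses a factor of order $n$. We show that this factor can be replaced, essentially, by the volume of a ball whose radius is the mixing time of the known chain. The result holds on graphs of bounded degree, for Gibbs distributions with bounded interactions and arbitrary hard constraints. The known chain must consist of lazy or heat-bath updates of bounded range, each preserving the distribution. No monotonicity is needed, and nothing is assumed about other boundary conditions.

On $\mathbb Z^d$, suppose a reversible chain of this kind is within variation distance $1/n$ of equilibrium after $T\ge\log n$ sweeps from every start. Then its inverse log-Sobolev constant is $O(T^{d+1})$, and every reversible chain with the same equilibrium and a comparable Dirichlet form mixes in $O(T^{d+1}\log n)$ sweeps. Kinetically constrained examples show that the exponent $d+1$ is optimal in this class. On general graphs of bounded degree, polylogarithmic mixing survives comparison throughout the class if and only if balls of polylogarithmic radius have polylogarithmic volume.

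## 1 Introduction

It is often easier to analyze a Markov chain with specially designed moves than the single site dynamics one would like to run. Randall and Tetali [23] showed how to recover a bound for the simpler chain. One converts the known mixing time into a spectral gap, transfers the gap by the method of Diaconis and Saloff-Coste [10], and converts back. This procedure has been used for tilings and triangulations [23], colorings [26], the Potts model [5] and height functions [14], among others.

The last conversion costs a factor $\log(1/\pi_*)$, where $\pi_*$ is the smallest stationary probability. For $n$ spins this is of order $n$. Thus an optimal bound of $O(n\log n)$ steps becomes a quadratic bound, even when the two chains are almost identical. Randall and Tetali observed that log-Sobolev constants would avoid the loss. What they lacked was an inequality bounding the log-Sobolev constant in terms of the variation mixing time [23, Remarks 2 and 3].

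Later work avoids the loss by assuming more than a mixing time bound. Peres and Winkler [22] treat monotone systems. Spatial mixing and spectral independence apply when a suitable hypothesis holds under every boundary condition [2, 4, 13, 17, 25]. We are not aware of an earlier result which avoids the loss for general spin systems using only the mixing time of one chain on one graph.

Here we prove the missing inequality for chains with local moves. We measure time in sweeps, that is, in updates per site. If a local chain mixes in $T$ sweeps, its inverse log-Sobolev constant is at most about $T$ times the volume of a ball of radius $O(T)$. The size of the system enters only through logarithms.

As an illustration, take a subgraph of $\mathbb Z^d$ and a model in which single site moves can carry out any local change, such as the Potts or hard-core model. If *some* local chain is within $1/n$ of equilibrium after $O(n\log n)$ updates, then Glauber dynamics mixes in $O(n\log^{d+2}n)$ updates, even in relative pointwise distance. The known chain may be a checkerboard scan, and its updates need not be reversible.

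We also show that the dependence on volume is necessary. On every large connected graph of bounded degree, and for $\log^2 n\le R\le n$, we construct two local chains whose rates agree within a factor of two. One mixes in $O(R\log^5n)$ sweeps. The other needs at least $R$ times the volume of the largest ball of radius $R$.

Section 2 contains the definitions and the comparison theorem, and Section 3 proves the log-Sobolev inequality behind it. Section 4 treats Glauber dynamics and Section 5 gives the lower bound. Section 6 discusses related techniques.

## 2 The local comparison theorem and mixing rates

Let $G=(V,E)$ be a connected graph with $n\ge16$ vertices and maximum degree at most $\Delta$. We write $B(v,R)$ for the ball of radius $R$ about $v$, and $U^R$ for the set of sites within distance $R$ of $U\subseteq V$. Let
$$\mathrm{vol}(R)=\max_v|B(v,R)|.$$

**• spin systems and local chains**

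Let $S$ be a finite set, let $\Omega\subseteq S^V$, and let $\pi$ be a positive probability distribution on $\Omega$. We assume throughout that, for a constant $b\in(0,1)$,
$$\pi(x)\ \ge\ b^{|U|}\,\pi\{y\in\Omega: y=x\text{ off }U\}\qquad\text{for all }x\in\Omega,\ U\subseteq V. \tag{1}$$
This holds for a Gibbs distribution with boundedly many spin values and bounded finite range interactions, conditioned on an arbitrary set $\Omega$. It implies $\pi_*\ge b^n$. Norms and inner products are those of $L_2(\pi)$. The heat-bath kernel $\Pi_U$ resamples the spins in $U$ given the others.

Fix a range $r\ge1$ and put $D_v=B(v,r)$. A *local update* at $v$ is a Markov kernel $K_v$ on $\Omega$ such that

(a) $K_v$ changes only spins in $D_v$, with probabilities depending only on spins in $D_v$;

(b) $\pi K_v=\pi$;

(c) $\|2K_v-I\|\le1$.

Given (b), condition (c) holds if $K_v$ has holding probabilities at least $1/2$. It also holds if $K_v$ is reversible with nonnegative eigenvalues, as heat-bath updates are.

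A *local chain* consists of a local update at each site, together with one of two schedules. In the *random schedule*, each site is updated at the rings of its own rate one Poisson clock. In a *scan*, the sites are split into at most $\chi$ classes, with the balls $D_v$ disjoint within each class. One unit of time then consists of updating the classes in a fixed order. A *reversible local chain* has reversible updates and the random schedule.

The *form* of a local chain is $\tilde{\mathcal E}=\sum_v\mathcal E_v$, where
$$\mathcal E_v(g)=\begin{cases}\langle g,(I-K_v)g\rangle&\text{if $K_v$ is reversible,}\\ \|g-\Pi_{D_v}g\|^2&\text{otherwise.}\end{cases}$$
For a reversible local chain this is the usual Dirichlet form. Below, $C$ and $c$ denote positive constants depending only on $\Delta,b,r,\chi$. They may change from line to line.

**• mixing time and the log-Sobolev constant**

Let $H_t$ be the time $t$ kernel of a chain. The mixing time $\tau(\epsilon)$ is the first $t$ at which $H_t(x,\cdot)$ is within variation distance $\epsilon$ of $\pi$ for every $x$. The uniform mixing time $\tau_\infty(\epsilon)$ is the first $t$ at which $|H_t(x,y)/\pi(y)-1|\le\epsilon$ for all $x,y$. Clearly $\tau(\epsilon)\le\tau_\infty(\epsilon)$.

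Write $\mathrm{Ent}f=\mathrm Ef\log f-\mathrm Ef\log\mathrm Ef$. The spectral gap $\lambda$ and log-Sobolev constant $\rho$ of a Dirichlet form $\mathcal E$ are the best constants in
$$\lambda\,\mathrm{Var}_\pi g\le\mathcal E(g),\qquad \rho\,\mathrm{Ent}_\pi g^2\le\mathcal E(g).$$
We use the following result of Diaconis and Saloff-Coste [11].

**Theorem 1** *For an irreducible reversible chain in continuous time, $\lambda\ge2\rho$ and, for $0<\epsilon<1$,*
$$\tau_\infty(\epsilon)\le\frac{\log_+\log(1/\pi_*)}{2\rho}+\frac{2+\log(1/\epsilon)}{\lambda}.$$

**• comparison via volume growth**

A *cover* assigns weights $w_U\ge0$ to the nonempty subsets of $V$ so that $\sum_{U\ni v}w_U\ge1$ for each $v$. Define
$$\Psi(R)=\min_{\text{covers}}\ \max_{v}\sum_{U:\,v\in U^R}w_U\,|U^R|.$$
This quantity will take the place of $\log(1/\pi_*)$. The cover consisting of $V$ alone shows that $\Psi(R)\le n$. The next lemma, proved in Section 3.4, bounds it by the volume of a ball.

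**Lemma 2** *For all integers $R,m\ge1$,*
$$\Psi(R)\le\mathrm{vol}(2mR)^{1+1/m}.$$
*If $G$ is a subgraph of $\mathbb Z^d$ or of a $d$-dimensional torus, then $\Psi(R)\le C_dR^d$.*

Our main inequality is the following.

**Theorem 3** *Consider a local chain with form $\tilde{\mathcal E}$ and mixing time $\tilde\tau$. Let $T$ be an integer with $T\ge\max\{\tilde\tau(1/n),\log n\}$. Then for every $g:\Omega\to\mathbb R$,*
$$\mathrm{Var}_\pi g\le4T\,\tilde{\mathcal E}(g),\qquad \mathrm{Ent}_\pi g^2\le C\,T\,\Psi(CT)\,\tilde{\mathcal E}(g).$$

The comparison theorem follows at once. As usual, the constant $A$ below can be bounded by canonical paths or flows [10].

**Theorem 4** *With the above notation, let a second chain in continuous time be reversible with respect to $\pi$, with Dirichlet form $\mathcal E$. If $\tilde{\mathcal E}\le A\mathcal E$, then for $0<\epsilon<1$ the second chain satisfies*
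$$\tau_\infty(\epsilon)\le C\,A\,T\,\big(\Psi(CT)\log n+\log(1/\epsilon)\big).$$

**Proof.** By Theorem 3, the second chain has $1/\lambda\le4AT$ and $1/\rho\le CAT\Psi(CT)$. Apply Theorem 1 with $\pi_*\ge b^n$. □

**Remark 1.** The second chain need not be local. There is a gain over the classical bound only when balls of radius $O(T)$ are much smaller than $G$. In particular, nothing is gained for diffusive chains such as those on lozenge tilings.

**Remark 2.** One passes to discrete time by multiplying by $n$. Let $P=\frac1n\sum_vK_v$. If $P$ is within $1/n$ of equilibrium after $m$ steps, Poisson concentration allows $T=O(m/n+\log n)$. Conversely, if the updates are reversible, each eigenvalue $\theta$ of $P$ satisfies $0\le\theta\le e^{-(1-\theta)}$. The uniform mixing time of $P$ is therefore at most $\lceil n\tau_\infty(\epsilon)\rceil$.

## 3 The entropy lost by a local chain

Let $D(\nu\|\pi)=\mathrm{Ent}_\pi(\nu/\pi)$ denote relative entropy. The heart of the proof is a bound on how much entropy a local chain can remove from a distribution whose density has small Dirichlet form. It involves no mixing assumption.

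**Proposition 5** *For every local chain, every integer $t\ge\log n$ and every probability distribution $\nu=f\pi$,*
$$D(\nu\|\pi)-D(\nu H_t\|\pi)\le C\,t\,\Psi(Ct)\,\tilde{\mathcal E}(\sqrt f)+C.$$

We will write the left side as an entropy with respect to the independent random choices which drive the chain. The choices made in a set $U$ affect only nearby updates. These can be postponed until all other updates are done, and their effect is then controlled by the part of $\tilde{\mathcal E}$ near $U$.

### 3.1 Preliminary inequalities

The first lemma shows that the effect of a sequence of updates is bounded by the sum of their forms, with no factor for the length of the sequence. For projections it is a version of Gao's quantum union bound [15]; see also [21].

**Lemma 6** *Let $Y$ have distribution $\pi$, and let $X$ be obtained from $Y$ by applying $K_{v_1},\dots,K_{v_m}$ in turn. Then for every $g$,*
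$$\mathrm E\,(g(X)-g(Y))^2\le4\sum_{i=1}^m\mathcal E_{v_i}(g).$$

**Proof.** We first show that for $K=K_v$ and any $h$,
$$\langle g,(I-K)h\rangle^2\le\mathcal E_v(g)\,\big(\|h\|^2-\|Kh\|^2\big). \tag{2}$$
If $K$ is reversible, then $0\le K\le I$ by (c). So (2) follows from Cauchy–Schwarz and $I-K\le I-K^2$.

Otherwise, (a) and (b) give $\Pi_{D_v}K=\Pi_{D_v}$, so we may replace $g$ by $g-\Pi_{D_v}g$ on the left. Now (2) follows from Cauchy–Schwarz and
$$\|(I-K)h\|^2+\|Kh\|^2=\tfrac12\|h\|^2+\tfrac12\|(2K-I)h\|^2\le\|h\|^2 .$$

Put $h_m=g$ and $h_{i-1}=K_{v_i}h_i$. The expectation in the lemma equals $2\delta$, where $\delta=\langle g,g-h_0\rangle$. By (2) and Cauchy–Schwarz,
$$\delta=\sum_i\langle g,(I-K_{v_i})h_i\rangle\le\Big(\sum_i\mathcal E_{v_i}(g)\Big)^{1/2}\big(\|g\|^2-\|h_0\|^2\big)^{1/2}.$$
Also $\|g\|^2-\|h_0\|^2=2\delta-\|g-h_0\|^2\le2\delta$. Hence $\delta\le2\sum_i\mathcal E_{v_i}(g)$. □

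Next we record two standard facts about entropy. The first is a form of Shearer's inequality (see [7]).

**Lemma 7** *(i) Let $F$ be a bounded positive function of independent variables $(\xi_v)_{v\in V}$. Let $\mathrm{Ent}_U$ denote entropy in the variables indexed by $U$, the others being fixed. For every cover,*
$$\mathrm{Ent}F\le\sum_Uw_U\,\mathrm E\,\mathrm{Ent}_UF.$$
*(ii) For every bounded positive random variable $F$ and every constant $z>0$,*
$$\mathrm{Ent}F\le\mathrm E\Big[\big(2+\log_+(F/z)\big)\big(\sqrt F-\sqrt z\big)^2\Big].$$

**Proof.** (i) Order the sites, and let $F_v$ be the average of $F$ over the variables preceding $v$. The chain rule gives $\mathrm{Ent}F=\sum_v\mathrm E\,\mathrm{Ent}_vF_v$. The chain rule within $U$, followed by convexity of entropy, gives $\mathrm E\,\mathrm{Ent}_UF\ge\sum_{v\in U}\mathrm E\,\mathrm{Ent}_vF_v$. Multiply by $w_U$ and sum.

(ii) The expression $\mathrm E[F\log(F/z)-F+z]$ is minimized at $z=\mathrm EF$, where it equals $\mathrm{Ent}F$. Writing $F=u^2z$, it remains to check that
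$$(2+2\log_+u)(u-1)^2-(2u^2\log u-u^2+1)\ge0.$$
The left side and its derivative vanish at $u=1$. Its second derivative is $-4\log u$ for $u<1$ and $6-4/u-2/u^2$ for $u>1$. Both are positive. □

### 3.2 Postponing updates

**Proof of Proposition 5.** By continuity we may assume $f>0$. Put $g=\sqrt f$.

*Time reversal.* The density of $\nu H_t$ is $H_t^*f$, where $H_t^*$ is the adjoint kernel. This is the kernel of the chain with updates $K_v^*$ and the reversed schedule.

The $K_v^*$ are again local updates, and only (a) needs an argument. With the spins off $D_v$ fixed, $K_v$ has a positive stationary distribution, so its states split into closed irreducible classes. Each class, and the ratios $\pi(x)/\pi(y)$ within it, are determined by the transition probabilities. They therefore depend only on spins in $D_v$, and so does $K_v^*(y,x)=\pi(x)K_v(x,y)/\pi(y)$. The forms $\mathcal E_v$ are unchanged by reversal.

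Run the reversed chain for time $t$ from $X_0\sim\pi$, and let $X$ be its final state. Each update is performed by applying a fixed function to the spins in $D_v$ and a fresh random number. Let $\xi_v$ consist of the update times and random numbers of site $v$. Then $X_0$ and the $\xi_v$ are independent.

Put $F=f(X)$. Since $X\sim\pi$, we have $\mathrm{Ent}F=D(\nu\|\pi)$. Also $\mathrm E[F\mid X_0]=H_t^*f(X_0)$. The chain rule and Lemma 7(i), applied given $X_0$, show that for any cover
$$D(\nu\|\pi)-D(\nu H_t\|\pi)=\mathrm E\,\mathrm{Ent}(F\mid X_0)\le\sum_Uw_U\,\mathrm E\,\mathrm{Ent}_UF. \tag{3}$$

*The contribution of one set.* Fix $U$ and mark the sites of $U^r$. Go through the updates in time order. Call an update at $v$ *postponed* if $D_v$ contains a marked site, and in that case mark all of $D_v$. Let $J$ be the final marked set. Let $Y$ be the state obtained from $X_0$ by performing only the updates which are not postponed. We need three observations.

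First, every update at a site of $U$ is postponed and marks nothing new. So $J$ and $Y$ do not depend on $(\xi_v)_{v\in U}$.

Second, if an update is not postponed, its ball is disjoint from the balls of all earlier postponed updates, so it commutes with them. Hence $X$ is obtained from $Y$ by performing the postponed updates in order. In particular $X=Y$ off $J$.

Third, let $\mathcal T$ denote the collection of all update times. It determines which updates are postponed. Given $\mathcal T$, the state $Y$ has distribution $\pi$ by (b), and is independent of the random numbers of the postponed updates. If $N_v$ is the number of updates at $v$, Lemma 6 gives
$$\mathrm E\big[(g(X)-g(Y))^2\mid\mathcal T\big]\le4\sum_{v\in J}N_v\,\mathcal E_v(g). \tag{4}$$

Now define
$$Z=f(Y)+n^{-3}\,\Pi_Jf(Y).$$
By the first observation, $Z$ may serve as the constant in Lemma 7(ii) for $\mathrm{Ent}_UF$. By the second and (1), we have $\Pi_Jf(Y)=\Pi_Jf(X)\ge b^{|J|}F$. Thus
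$$2+\log_+(F/Z)\le C(|J|+\log n).$$
Moreover
$$(\sqrt F-\sqrt Z)^2\le2(g(X)-g(Y))^2+2n^{-3}\,\Pi_Jf(Y),$$
and $\mathrm E[\Pi_Jf(Y)\mid\mathcal T]=1$. Together with (4), these give
$$\mathrm E\,\mathrm{Ent}_UF\le C\,\mathrm E\Big[(|J|+\log n)\sum_{v\in J}N_v\,\mathcal E_v(g)\Big]+Cn^{-2}. \tag{5}$$

*The size of the marked set.* Let $\mathcal B$ be the event that there are $j$ updates, in increasing time order, each of whose balls meets the next. Outside $\mathcal B$ we have $J\subseteq U^R$, where $R=2rj$.

For a scan take $j=2\chi t$, so that $\mathcal B$ is empty. For the random schedule take $j=10Mt$, where $M=\mathrm{vol}(2r)$. Counting sequences of updates gives
$$\Pr(\mathcal B)\le nM^jt^j/j!\le n(e/10)^j\le n^{-9}.$$
In both cases $t\le R\le Ct$ and $\mathrm EN_v=t$. By Cauchy–Schwarz, $\mathrm E[N_v\mathbf 1_{\mathcal B}]\le2tn^{-4}$. Since $G$ is connected, $|U^R|\ge\min(n,R)\ge\log n$. Splitting (5) according to whether $\mathcal B$ occurs, we obtain
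$$\mathrm E\,\mathrm{Ent}_UF\le Ct\,|U^R|\sum_{v\in U^R}\mathcal E_v(g)+Ctn^{-3}\,\tilde{\mathcal E}(g)+Cn^{-2}.$$

Insert this in (3), with a cover attaining $\Psi(R)$. The first terms sum to at most $Ct\Psi(R)\tilde{\mathcal E}(g)$. Since $\sum_Uw_U\le n\Psi(R)\le n^2$, the remaining terms sum to at most $Ct\tilde{\mathcal E}(g)+C$. □

### 3.3 From mixing to the log-Sobolev inequality

**Proof of Theorem 3.** The operator $H_T-\Pi_V$ has norm at most $2/n$ on $L_\infty$ and at most $2$ on $L_1(\pi)$. By interpolation, its norm on $L_2(\pi)$ is at most $2/\sqrt n\le1/2$. Apply Lemma 6 to all updates up to time $T$ and average over the schedule. This gives
$$\tfrac12\mathrm{Var}_\pi g\le\langle g,(I-H_T)g\rangle\le2T\,\tilde{\mathcal E}(g),$$
which is the first inequality.

Next let $\nu$ be any distribution and put $\mu=\nu H_T$. Then $\mu$ is within variation distance $1/n$ of $\pi$, so
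$$D(\mu\|\pi)\le\sum_{x:\,\mu(x)>\pi(x)}\Big[(\mu(x)-\pi(x))\log\frac1{\pi_*}+\pi(x)\log\frac{\mu(x)}{\pi(x)}\Big]\le\frac{\log(1/\pi_*)+1}{n}\le C.$$
Apply Proposition 5 to $f=g^2/\|g\|^2$. Since $\tilde{\mathcal E}(|g|)\le\tilde{\mathcal E}(g)$, we get
$$\mathrm{Ent}_\pi g^2\le CT\Psi(CT)\,\tilde{\mathcal E}(g)+C\|g\|^2. \tag{6}$$
Finally, Rothaus's lemma [24] states that
$$\mathrm{Ent}_\pi g^2\le\mathrm{Ent}_\pi(g-\mathrm E_\pi g)^2+2\mathrm{Var}_\pi g.$$
Apply (6) to $g-\mathrm E_\pi g$, and bound the variance by the first inequality. □

### 3.4 Choosing the cover

**Proof of Lemma 2.** We use the random partition of Calinescu, Karloff and Rabani [6], analyzed as by Mendel and Naor [19]. Choose $j$ uniformly from $\{1,\dots,m\}$ and order the sites at random. Assign each site to the first site within distance $(2j-1)R$ of it. This partitions $V$ into clusters of size at most $\mathrm{vol}(2mR)$. The *core* of a cluster is the set of $v$ for which $B(v,R)$ lies in the cluster.

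A site $v$ is in a core whenever the first site of $B(v,2jR)$ lies in $B(v,(2j-2)R)$. By the inequality of arithmetic and geometric means, the probability of this is
$$\frac1m\sum_{j=1}^m\frac{|B(v,(2j-2)R)|}{|B(v,2jR)|}\ \ge\ \mathrm{vol}(2mR)^{-1/m}=:p.$$
So the weights $w_U=\Pr(U\text{ is a core})/p$ form a cover. In each partition, the $R$-neighborhoods of the cores lie in distinct clusters. Hence $\Psi(R)\le\mathrm{vol}(2mR)/p$.

In the lattice case, partition the ambient lattice into boxes with sides between $R$ and $2R$, leaving uncut any side of the torus shorter than $R$. Give weight one to the intersection of each box with $V$. Each set $U^R$ has at most $(4R)^d$ sites, and each site lies in at most $3^d$ of them. □

## 4 Glauber dynamics

The heat-bath Glauber dynamics applies $\Pi_{\{v\}}$ at rate one at each site. Its Dirichlet form is $\mathcal E_{\rm Gl}(g)=\sum_v\|g-\Pi_{\{v\}}g\|^2$.

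With hard constraints this chain may be reducible, so some assumption is needed. Call $\Omega$ *locally connected* if there is a constant $r'\ge r$ with the following property: any two states which agree off a ball $B(v,r)$ are joined in $\Omega$ by single site changes inside $B(v,r')$. This holds when $\Omega=S^V$, for independent sets, and for proper colorings with at least $\Delta+2$ colors. In this section constants may also depend on $r'$ and on the stated growth bounds.

**Theorem 8** *Let $\Omega$ be locally connected. Suppose that some local chain has $\tilde\tau(1/n)\le T$, where $T\ge\log n$. Then the uniform mixing time $\tau_\infty(1/4)$ of Glauber dynamics, in sweeps, is*

*(i) $O(T^{d+1}\log n)$, if $G$ is a subgraph of $\mathbb Z^d$ or of a $d$-dimensional torus;*

*(ii) $O(T^{d+1}(\log T)^d\log n)$, if $\mathrm{vol}(R)=O(R^d)$;*

*(iii) $n^{o(1)}$, if $T=O(\log n)$ and $\mathrm{vol}(R)\le e^{o(R)}$ uniformly in $n$.*

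**Proof.** We show that $\tilde{\mathcal E}\le C\mathcal E_{\rm Gl}$. Write $\Pi=\Pi_{D_v}$. If $K_v$ is reversible, then $K_v-\Pi=(I-\Pi)K_v(I-\Pi)\ge0$. So in all cases
$$\mathcal E_v(g)\le\|g-\Pi g\|^2=\tfrac12\sum_{x,y}\pi(x)\Pi(x,y)(g(x)-g(y))^2.$$
Let $U=B(v,r')$ and fix the spins off $U$. By (1), at most $b^{-|U|}$ states remain, and their probabilities agree within a factor $b^{-|U|}$. Each single site change has Glauber rate at least $b$. Join $x$ to $y$ by a shortest path of such changes in $U$ and apply Cauchy–Schwarz. This gives
$$\mathcal E_v(g)\le C\sum_{u\in U}\|g-\Pi_{\{u\}}g\|^2,$$
and summing over $v$ gives $A=O(1)$.

Now apply Theorem 4 and Lemma 2. For (ii) take $m=\lceil\log T\rceil$, and for (iii) take $m=1$. □

The same bounds hold for any reversible chain whose Dirichlet form is at least a constant times $\mathcal E_{\rm Gl}$. Examples are Glauber dynamics with site-dependent rates bounded below, and heat-bath block dynamics which covers each site at a rate bounded below.

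Thus, for locally connected systems on graphs of polynomial growth, mixing in $n\,\mathrm{polylog}\,n$ updates passes from any one local chain to all of these chains. The method used to analyze the first chain is immaterial.

## 5 A matching lower bound

We now show that both factors in $T\Psi(CT)$ are needed.

**Theorem 9** *For every $\Delta$ there are $b$ and $C$ with the following property. Let $G$ be connected, with $n\ge C$ vertices and maximum degree at most $\Delta$. Let $R$ be an integer with $\log^2n\le R\le n$. Then there are a product distribution $\pi$ satisfying (1) and two reversible local chains $\tilde{\mathcal M},\mathcal M$ of range one, whose transition rates agree within a factor of two, such that*
$$\tilde\tau(1/n)\le CR\log^5n,\qquad \tau(1/4)\ge R\,\mathrm{vol}(R).$$

In both chains two runners race slowly along a tape which winds through a ball. If the second runner leads at a checkpoint, an alarm travels to the center, and a signal from the center randomizes the whole tape in parallel. The chains differ only in which runner is faster.

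### 5.1 The two chains

Choose a site $o$ with $|B(o,R)|=N:=\mathrm{vol}(R)$, and a breadth-first spanning tree of this ball rooted at $o$. Note that $R\le N\le n$. Put
$$k=\lceil C_0\log n\rceil,\qquad\Theta=Rk,$$
where $C_0$ is a large constant. Let $L$ be the largest multiple of $2k$ not exceeding $N$. For large $n$ we have $L\ge N/2$.

Sites outside the ball have a fixed spin. Inside it we place the following bits, which under $\pi$ are independent and equal to $1$ with probability $2/3$.

- Each site $v$ has an *upward bit* $s_v$ and a *downward bit* $z_v$.
- The root has a *latch* $\ell$.
- For $1\le i\le L$ there are two *tape bits* $x_{1,i},x_{2,i}$, stored at the $i$th site of a depth-first tour of the tree.

The tour visits each site at most $\Delta+1$ times. So each site holds boundedly many bits, and (1) holds.

Divide the tape positions into consecutive *rooms* of length $2k$. We partially order the tape bits as follows. Each of the two tracks is ordered by position, and all bits of a room lie below all bits of the next room. There is an *alarm* at $v$ if, for some position $i$ stored at $v$, one of the following holds:

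- a bit at position $i$ is $1$, while a bit immediately below it is $0$;
- $i$ is an odd multiple of $k$ and $(x_{1,i},x_{2,i})=(0,1)$;
- $i=L$ and $x_{1,L}=1$.

To *refresh* a bit is to resample it from its distribution under $\pi$. The moves are listed below. Each has its own Poisson clock and is performed only if its condition holds. The small constant $\kappa\in(0,1)$ is chosen in Section 5.3.

| Bit refreshed | Rate | Condition |
|---|---|---|
| $s_v$ | $1$ | an alarm at $v$, or $z_v=1$, or $s_u=1$ for a child $u$ of $v$ |
| $\ell$ | $1/(k\Theta)$ | $s_o=1$ |
| $z_v$ | $1$ | $z_u=1$ for the parent $u$ of $v$; for the root, $\ell=1$ |
| tape bit at $v$ (*release*) | $1/\Theta$ | $z_v=1$ |
| tape bit on track $j$ (*race move*) | $\gamma_j\kappa/\Theta$ | all bits immediately below are $1$, all bits immediately above are $0$ |

For $\mathcal M$ take $(\gamma_1,\gamma_2)=(2,1)$, and for $\tilde{\mathcal M}$ take $(\gamma_1,\gamma_2)=(1,2)$.

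No condition involves the bit being refreshed, so both chains are reversible with respect to $\pi$. Dividing all rates by a constant makes them local chains with lazy updates. This slows time by a constant factor, so it suffices to work with the rates above.

Call a state *quiet* if there is no alarm and $\ell$ and all $s_v,z_v$ are $0$. In a quiet state, track $j$ consists of $a_j$ ones followed by zeros. Moreover $a_1,a_2$ lie in a common interval $[2ki,2k(i+1)]$. Call $(a_1,a_2)$ a *corner* if $a_1=a_2$ is a multiple of $2k$.

Only race moves are possible in a quiet state. Measure time in *race units* of length $\Theta/\kappa$. Between visits to corners, $a_1$ and $a_2$ perform independent walks reflected at the ends of their interval. The walk $a_j$ steps up at rate $2\gamma_j/3$ and down at rate $\gamma_j/3$. The state stays quiet until $a_1=L$, or until $a_1<h\le a_2$ for the midpoint $h$ of an interval.

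### 5.2 The slow chain

Start $\mathcal M$ with all bits $0$. We claim that, with probability $1-o(1)$, it stays quiet for $N/8$ race units.

Consider the two reflected walks on one interval, translated to $[0,2k]$, started within one step of a corner. Their drifts are $2/3$ and $1/3$. Suppose they start near $0$. Except with probability $e^{-ck}$, by time $9k/4$ the first has reached $5k/4$ while the second has stayed below $k$. If they start near $2k$, the first is above $5k/4$ from the outset.

Once the first walk is at or above $5k/4$, the gambler's ruin formula bounds the probability that it falls below $k$ within time $n$ by $Cn2^{-k/4}$. So an excursion from a corner raises a midpoint alarm within time $n$ with probability at most $Cne^{-ck}$.

The expected number of excursions in time $N/8$ is at most $n$. For large $C_0$, the probability of any midpoint alarm is therefore $o(1)$. To reach $L$, the first walk needs at least $N/2$ upward steps. These occur at rate at most $4/3$, so this also has probability $o(1)$. This proves the claim.

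Since $\pi(\ell=1)=2/3$, we conclude that
$$\tau(1/4)\ge\frac{N\Theta}{8\kappa}\ge R\,\mathrm{vol}(R).$$

### 5.3 The fast chain

We follow the spread of ones with a token, in the spirit of the distinguished site used by Aldous and Diaconis [1] for the East model.

Regard the presence of an alarm at $v$ as a bit. The *facilitators* of $s_v$ or $z_v$ are the bits appearing in its condition. Fix a target, either $s_o$ or some $z_v$. Place a token on a bit of value $1$ from which a path of facilitation leads to the target. The shortest such path has length at most $R+1$. The token moves as follows.

- When the next bit on a fixed shortest path is refreshed to $1$, the token advances to it. This has rate $2/3$, since the token's bit ensures that the condition holds.
- When the token is on an upward or downward bit which is refreshed to $0$, some facilitator of that bit equals $1$, and the token moves there. This has rate at most $1/3$ and increases the distance to the target by at most one.
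- When the token is on an alarm or the latch and that bit becomes $0$, the token is lost. This has rate at most $C/\Theta$.

Add independent clocks to make these three rates constant. Then the distance to the target is dominated by a walk $W$ on the nonnegative integers, started at $R+1$, which steps down at rate $2/3$ and up at rate $1/3$. The token survives at least for an independent exponential time of rate $C/\Theta$.

The stationary law of $W$ gives mass $2^{-i-1}$ to $i$. Standard estimates for a walk with negative drift give, for $t\ge\Theta$,
$$\Pr(W_t=0)\ge\tfrac14,\qquad \Pr\big(W\text{ spends less than time }k\text{ at }0\text{ during }[t,t+Ck]\big)\le e^{-ck}. \tag{7}$$

**Claim 1.** *There is a time $t_1=O(k\Theta)$ such that, from every initial state, $\tilde{\mathcal M}$ has $\ell=1$ at time $t_1$ with probability at least $c/k$.*

**Proof.** We first show that the chain leaves the quiet states within $O(k)$ race units with probability at least $c$. Two independent reflected walks are both at the top of their interval after $Ck$ units with probability at least $1/5$. So with at least this probability the chain reaches a corner or ceases to be quiet.

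The last corner raises an alarm. From any other corner, compare $a_1,a_2$ with unreflected walks, whose drifts are now $1/3$ and $2/3$. With probability $1/4$ neither ever goes below its starting point. With probability $1-o(1)$ the second gains $k$ before the first does, and within time $2k$. When both events occur, an alarm is raised.

Now start from a state which is not quiet. If $\ell=0$, there is a bit on which to place a token with target $s_o$. Until $\ell$ becomes $1$, the token makes no use of the latch clock. With probability at least $c/k$, all of the following happen:

- the token survives for time $2\Theta$;
- in the second half of this period the latch clock rings and proposes the value $1$;
- $W=0$ at the first such ring.

In this event $\ell$ has become $1$. Once $\ell=1$, its clock is silent for the remaining time $O(k\Theta)$ with probability at least $c$. □

**Claim 2.** *Two copies of $\tilde{\mathcal M}$ which both have $\ell=1$ can be coupled so that they meet within time $O(k\Theta)$ with probability at least $c$.*

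**Proof.** Use the same clocks and proposed values in both copies. Condition on the latch clock being silent for time $O(k\Theta)$, an event of probability at least $c$. The downward bits then evolve on their own, and a token started at $\ell$ with target $z_v$ is never lost. We couple the three kinds of bits in turn.

*Downward bits.* Define the token using the first copy. By induction along the path from the root, each bit it visits agrees in the two copies from then on. It reaches $z_v$ by time $\Theta+Ck$ except with probability $e^{-ck}$, by (7). So all downward bits agree by this time with probability $1-o(1)$.

*Tape bits.* Releases now occur simultaneously in both copies. Consider a period of length $2\Theta$, from any state. A given release clock rings in its second half with probability $1-1/e$. By (7), the first such ring results in a release with probability at least $1/4$. Hence there is an absolute constant $C_1$ such that a given bit has no release in a window of length $C_1\Theta$ with probability at most $1/4$.

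A new disagreement can arise only when a bit's race clock rings while a bit immediately above or below it disagrees. There are at most three such neighbors. The expected number of bits reached from a given bit in one window, through a nonempty time-ordered sequence of such rings, is thus at most $e^{6\kappa C_1}-1$. Choose $\kappa$ so that this is at most $1/4$.

The expected number of disagreeing tape bits is then at least halved in each window. After $k$ windows the tapes agree with probability $1-o(1)$, and they agree from then on.

*Upward bits.* Take $R+1$ further intervals of length $Ck$. The clock of $s_v$ is independent of the downward bits. By (7), it rings while $z_v=1$ in a given interval, except with probability $e^{-ck}+e^{-k}$. For large $C_0$ this happens for every site and every interval with probability $1-o(1)$.

Once the upward bits of the children of $v$ agree permanently, such a ring makes $s_v$ agree permanently. So the upward bits couple one level per interval, from the leaves to the root. □

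Run two copies independently for time $t_1$, and then use Claim 2. This round takes time $O(k\Theta)=O(Rk^2)$ and couples any two initial states with probability at least $c/k^2$. After $O(k^2\log n)$ rounds the copies agree except with probability $1/n$. Hence $\tilde\tau(1/n)=O(R\log^5n)$. In particular $\tilde{\mathcal M}$ is irreducible, and so is $\mathcal M$, which has the same transitions. This completes the proof of Theorem 9. □

### 5.4 Consequences

On a $d$-dimensional torus with equal sides, take $R=\lceil n^{\alpha}\rceil$ with $0<\alpha<1/d$. Then $\tilde{\mathcal M}$ mixes in time $R^{1+o(1)}$, while $\mathcal M$ needs time of order at least $R^{d+1}$. By Theorem 1, both chains have inverse log-Sobolev constant at least of order $R^{d+1}/\log n$. So the exponent $d+1$ which Theorems 3 and 4 give on lattices cannot be lowered, in any dimension $d\ge1$.

For general graphs we obtain a characterization. Here *polylogarithmic* means $(\log n)^{O(1)}$, and $b$ and $r$ are fixed along each sequence of chains.

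**Corollary 10** *For a sequence of connected graphs of bounded degree with $n\to\infty$, the following are equivalent.*

*(i) $\mathrm{vol}(R)$ is polylogarithmic whenever $R$ is.*

*(ii) Every sequence of reversible local chains with polylogarithmic $\tau(1/4)$ has polylogarithmic $1/\rho$.*

*(iii) Whenever two sequences of reversible local chains have the same stationary distributions and Dirichlet forms within a constant factor, $\tau(1/4)$ is polylogarithmic for both or for neither.*

**Proof.** Since $\tau(1/n)\le\lceil\log_2n\rceil\,\tau(1/4)$, Theorem 3 and Lemma 2 show that (i) implies (ii). Theorem 1 shows that (ii) implies (iii). For the remaining implication, apply Theorem 9 with $R=\lceil\log^an\rceil$ for each $a\ge2$. □

## 6 Related comparison techniques

**• Hypotheses on all boundary conditions.** For lattice systems, Stroock and Zegarlinski [25] and Martinelli and Olivieri [18] related log-Sobolev inequalities to mixing conditions which hold uniformly over regions and boundary conditions. Dyer, Sinclair, Vigoda and Weitz [13] gave a combinatorial treatment of the relation between spatial and temporal mixing. On general graphs of bounded degree, contractive couplings [4, 17] or optimal spectral gaps [2], assumed under all pinnings, lead to optimal mixing through spectral independence. Caputo, Münch and Salez [8] derive entropy contraction from curvature conditions on couplings.

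When these results apply, they are sharper than ours by logarithmic factors on lattices, and several need no growth assumption. Theorem 3 uses only the mixing time of the given system, and allows that time to be far from optimal.

**• Censoring.** Van den Berg and Brouwer [3] simulate block updates by runs of single site updates. Peres and Winkler [22] showed that omitting updates cannot speed up a monotone system started from an extreme state, and used this to pass from block to single site dynamics. Holroyd [16] showed that their inequality fails without such assumptions. Our proof also omits updates, but only from a stationary run, where the distribution is unaffected. Lemma 6 pays for restoring them.

**• Sensitivity of mixing times.** Ding and Peres [12] showed that a bounded change of conductances can change the mixing time of a random walk by an unbounded factor. Section 5 borrows their idea of using such a change to steer a chain toward or away from a special region. They also asked whether Glauber dynamics is robust under bounded changes of the update rates. For finite range systems satisfying (1) on graphs of polynomial growth, Theorem 4 shows that polylogarithmic mixing is robust. It does not give robustness within a constant factor.

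The East-like process on a box in $\mathbb Z^d$ already separates mixing from log-Sobolev constants. It mixes in time proportional to the side length [9], although its inverse log-Sobolev constant is at least of the order of the volume. For open quantum systems, Montañà-López et al. [20] recently showed that rapid mixing can be destroyed by local perturbations which preserve the steady state.

## 7 Conclusions

For local chains, the cost of comparing mixing times is governed by the number of sites within reach during the mixing time of the known chain. On lattices this removes the polynomial loss in $n$ from comparisons between chains which mix in nearly linear time.

The chains of Section 5 use kinetic constraints, and some of their rates tend to zero with $n$. We do not know whether the exponent $d+1$ is attained by heat-bath dynamics for a model on $\mathbb Z^d$ without hard constraints. Our upper bound also uses the fact that every individual update preserves $\pi$. It would be interesting to know whether stationarity of the chain as a whole is enough.
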